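# Sign-Perturbed Sums (SPS) with Known Asymmetry: A Sharp Threshold for the Value of the Oracle

Claude

*Autonomous unpublished manuscript*

***Abstract*— Carè, Csáji and Campi proposed two versions of Sign-Perturbed Sums (SPS) for linear regression with independent asymmetric noise. One consults an oracle that knows the asymmetric deviation function of each noise term. The other, Robust SPS, knows only a bound $\eta\in(0,1)$ on these functions. We determine when the oracle can guarantee shrinking confidence regions. The answer depends on the roughness $\int|x|\,|df(x)|$ of the noise densities, and the critical value is exactly $W^*=1/\eta+\eta(1-\eta)/(1+\eta)$. For every sample size and full-rank design, there are noises of roughness $W^*$, with scale depending on the regressors, under which every valid oracle method accepts a parameter at distance at least $2\eta\mu$ from the true one, with probability no smaller than its confidence level. Here $\mu$ measures the mean absolute noise. The remaining results assume fixed dimension, bounded normalised regressors and bounded second moments of the noise. For small enough $\eta$, Robust SPS asymptotically matches the lower bound up to an explicit factor, which is below $1.15$ for the tuning used by its authors. Under any roughness bound smaller than $W^*$, we construct oracle regions with exact confidence and radius of order $n^{-1/2}$.**

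## I. Introduction

A confidence region is useful when it is both reliable and small. For linear regression with independent symmetric noise, the *Sign-Perturbed Sums* (SPS) method [2] achieves both goals. Its coverage probability is exact for every sample size, and under standard conditions its regions shrink at the rate of the least-squares estimate [3], [4].

Carè, Csáji and Campi [1] removed the symmetry assumption in two steps. They first described an *oracle-based* algorithm, which knows how the sign of each noise term is biased given its magnitude, and which has exact confidence. They then derived *Robust SPS*, an outer approximation that needs only a bound on this bias. The oracle thus serves as the ideal against which the implementable method is measured. We ask how much better than Robust SPS a method can be if it really has the oracle.

### A. Problem Setting

The data are generated by
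$$Y_t=\varphi_t^{\mathrm T}\theta^*+N_t,\qquad t=1,\dots,n,\tag{1}$$
with deterministic regressors $\varphi_t\in\mathbb R^d$ and independent noises $N_t$. The matrix $R_n\triangleq\frac1n\sum_t\varphi_t\varphi_t^{\mathrm T}$ is invertible. We write
$$\|\Delta\|_n\triangleq(\Delta^{\mathrm T}R_n\Delta)^{1/2},\qquad \bar\varphi_t\triangleq R_n^{-1/2}\varphi_t,\qquad \varepsilon_t(\theta)\triangleq Y_t-\varphi_t^{\mathrm T}\theta .$$
The noise level $\mu$ is defined by $\mu^2\triangleq\frac1n\sum_t(\mathbb E|N_t|)^2$.

Fix $\eta\in(0,1)$, and put $\rho\triangleq(1-\eta)/(1+\eta)$ and $\lambda\triangleq\eta/(1+\eta)$. A *deviation function* is an odd Borel function $e:\mathbb R\to[-\eta,\eta]$. A random variable $V$ is *compatible* with $e$ if its asymmetric deviation $\mathbb E[\operatorname{sign}(V)\mid |V|]$ equals $e(|V|)$ almost surely. If $V$ has density $f$, this means that
$$(1-e(x))f(x)=(1+e(x))f(-x)\tag{2}$$
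almost everywhere. In particular, $f(-x)\ge\rho f(x)$.

An *oracle method* of level $p\in(0,1)$ builds a region $\widehat\Theta$ from the data, from deviation functions $e_1,\dots,e_n$, and from independent randomisation. It must satisfy $\mathbb P\{\theta^*\in\widehat\Theta\}\ge p$ for all $\theta^*$ and all independent noises with $N_t$ compatible with $e_t$. The oracle-based algorithm and Robust SPS are both oracle methods.

For a density $f$ of locally bounded variation on $\mathbb R\setminus\{0\}$, define the *roughness*
$$W(f)\triangleq\int_{\mathbb R\setminus\{0\}}|x|\,|df|(x).$$
Roughness is convex in $f$ and does not change when the noise is rescaled. It is at least $1$, and it equals $1$ for densities that are unimodal with mode zero. If $f$ has Fisher information $I$ and second moment $\sigma^2$, the Cauchy–Schwarz inequality gives $W(f)\le\sigma\sqrt I$.

We use the version of $f$ for which $f(x)$ and $f(-x)$ are right-continuous in $x>0$, and set $f(0)=0$. Let $\mathcal F(e,W)$ be the convex set of densities that have a finite first moment, have roughness at most $W$, and satisfy (2) at every $x\neq0$. Some results use the following assumptions.

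**A1.** $\|\bar\varphi_t\|\le\kappa$ for all $t$.

**A2.** $\mathbb E N_t^2\le\sigma^2$ for all $t$, where $\sigma>0$.

**A3.** $N_t$ has a density in $\mathcal F(e_t,W)$ for all $t$.

### B. Related Results in the Literature

The guarantees in [1] concern coverage, and region size is examined there by simulation. The size bounds in [3], [4] require symmetric noise.

A bound on the asymmetric deviation is Rosenbaum's sensitivity model [5] with parameter $1/\rho$. Howard and Pimentel [6] showed that tests in this model can gain greatly from light noise tails. In a related contamination model, the tails of a random design make consistent estimation possible [7]. In these works the direction of the bias is unknown.

With a constant regressor and i.i.d. noise, (2) is a skew-symmetric model [8] with an unknown symmetric factor. The closest work we know is [9], [10], which develops consistent and efficient semiparametric estimators of the centre in such models. That theory concerns large samples from a fixed distribution. Our lower bound shows that a bounded, fully known skewing function does not by itself identify the centre. We are not aware of an earlier sharp threshold for this problem.

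Several of our tools are borrowed. Combining tests between convex sets of distributions over a net is the method of Le Cam and Birgé [11], [12]. Densities with gaps are used for lower bounds in symmetric location estimation in [13]. The geometric weights in our example resemble the geometric mechanism of differential privacy [14].

### C. Aim and Structure

We show that the value of the oracle changes abruptly at
$$W^*\triangleq\frac1\eta+\frac{\eta(1-\eta)}{1+\eta}=1-\rho+\frac{4\rho}{1-\rho^2}.\tag{3}$$
Section II shows that no oracle method can guarantee a radius below $2\eta\mu$ once roughness $W^*$ is allowed. It also shows that, under A1–A2 and for small $\eta$, Robust SPS asymptotically comes close to this radius. Section III shows that, under A1–A3 with any $W<W^*$, an oracle method with exact confidence has radius $O(\sigma/\sqrt n)$. Section IV evaluates the constants.

## II. When the Oracle Does Not Help

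### A. A Lower Bound for All Oracle Methods

We construct a noise that has the same deviation function about two different centres.

*Theorem 1 (Lower Bound):* Take any $n$, any regressors with $R_n$ invertible, and any $\theta'\ne\theta^*$. There are deviation functions $e_t$ and independent noises with densities in $\mathcal F(e_t,W^*)$ such that
$$\|\theta'-\theta^*\|_n\ge2\eta\mu$$
and every oracle method of level $p$ satisfies $\mathbb P\{\theta'\in\widehat\Theta\}\ge p$. Under A1, these noises satisfy A2 with $\sigma=C\kappa\mu$, where $C$ depends only on $\eta$. If the regressors are constant, the noises are i.i.d.

*Proof:* Let $Z$ take the values
$$0,\ 2,\ -2,\ 4,\ -4,\ \dots\tag{4}$$
with probabilities $(1-\rho)\rho^i$, $i=0,1,2,\dots$, in this order. Let $V$ be $Z$ plus an independent uniform variable on $(-\frac12,\frac12)$. Let $e^\circ$ be the odd square wave that vanishes on $[0,\frac12)$ and equals $(-1)^j\eta$ on $[j-\frac12,j+\frac12)$ for $j\ge1$.

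For even $j>0$ we have $\mathbb P\{Z=-j\}=\rho\,\mathbb P\{Z=j\}$. Since $(1-\rho)/(1+\rho)=\eta$, the variable $V$ is compatible with $e^\circ$. The variable $Z-1$ takes the values $-1,1,-3,3,\dots$ with the same geometric probabilities. Hence $V-1$ is *also* compatible with $e^\circ$.

Put $c_0\triangleq1$ and $c_j\triangleq2|j|$ for $j\ne0$. The density of $V$ consists of separated boxes, and the box centred at $j$ contributes $c_j\mathbb P\{Z=j\}$ to its roughness. The roughness is therefore
$$(1-\rho)\big(1+4\rho+4\rho^2+8\rho^3+8\rho^4+\cdots\big)=W^*.\tag{5}$$
Moreover,
$$2\,\mathbb E|V|=W^*-\frac{1-\rho}2=\frac1\eta-\frac{\eta^2}{1+\eta}<\frac1\eta.\tag{6}$$

Let $h_t\triangleq\varphi_t^{\mathrm T}(\theta'-\theta^*)$ and $r\triangleq\|\theta'-\theta^*\|_n$, so that $\frac1n\sum_th_t^2=r^2$. Let $V_t$ be independent copies of $V$. If $h_t\ne0$, set $N_t=h_tV_t$ and $e_t(x)=e^\circ(x/h_t)$. If $h_t=0$, set $N_t=aV_t$ and $e_t(x)=e^\circ(x/a)$, where $0<a\le r$.

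By (6), we have $2\eta\mu\le r$ when $a$ is small enough. The claim about A2 follows from $\mu\ge r\,\mathbb E|V|$ and $|h_t|\le\kappa r$.

Finally, $Y_t=\varphi_t^{\mathrm T}\theta'+(N_t-h_t)$, and $N_t-h_t$ is compatible with $e_t$. The same data and the same oracle therefore arise from an admissible system with true parameter $\theta'$. The coverage guarantee for that system gives $\mathbb P\{\theta'\in\widehat\Theta\}\ge p$. ∎

*Remark 1 (Positive Densities):* For $W>W^*$, the gaps in the support are not essential. Mix the density of $N_t$, with a small weight $\epsilon$, with $(1+e_t(x))g(x)$, where $g$ is the standard Gaussian density. The mixture is positive, is compatible with $e_t$, and has roughness at most $W$. The law of the sample changes by at most $n\epsilon$ in total variation, so $\mathbb P\{\theta'\in\widehat\Theta\}\ge p-n\epsilon$.

*Remark 2 (The LAD Oracle):* The oracle for the least-absolute-deviation variant in [1] supplies only the number $\mathbb P\{N_t>0\}$. This number differs for $V$ and $V-1$. It thus separates two systems that the entire function $e_t$ cannot separate.

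### B. Near-Optimality of Robust SPS

We recall Robust SPS [1, Section II-B], with integer parameters $m>q\ge1$ and level $1-q/m$. A random set $\mathcal U$ contains each index independently with probability $\lambda$. Let $\alpha_{0,t}=1$, and let $\alpha_{i,t}$, $1\le i<m$, be independent fair signs. For signs $\beta_t$ that equal $1$ outside $\mathcal U$, put
$$\tilde S_i(\theta)\triangleq\frac1n\sum_t\beta_t\alpha_{i,t}\bar\varphi_t\varepsilon_t(\theta).$$
The region $\widehat\Theta_\eta$ contains $\theta$ if, for some such $\beta$, the rank of $\|\tilde S_0(\theta)\|$ among the $m$ norms is at most $m-q$.

*Theorem 2 (Radius of Robust SPS):* Let $\chi\triangleq\sqrt{1+1/q}$ and suppose that $\chi\eta<1$. Assume A1–A2, and that the asymmetric deviations are bounded by $\eta$ in absolute value. For all $\epsilon,\delta>0$ there is $n_0=n_0(d,\kappa,\eta,m,q,\epsilon,\delta)$ such that, for $n\ge n_0$, with probability at least $1-\delta$,
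$$\sup_{\theta\in\widehat\Theta_\eta}\|\theta-\theta^*\|_n\le\frac{1+\chi}{1-\chi\eta}\,\eta\mu+\epsilon\sigma .$$

*Proof:* Write $\theta-\theta^*=rR_n^{-1/2}u_0$ with $\|u_0\|=1$, so that $\varepsilon_t(\theta)=N_t-ru_0^{\mathrm T}\bar\varphi_t$. If $\theta$ is accepted, there are signs $\beta$, a set $\mathcal I$ of $q$ positive indices, and unit vectors $u_i$ such that
$$u_i^{\mathrm T}\tilde S_i=\|\tilde S_i\|\ge\|\tilde S_0\|\ge-u_0^{\mathrm T}\tilde S_0,\qquad i\in\mathcal I.$$
Put $a_t\triangleq u_0^{\mathrm T}\bar\varphi_t+\frac1q\sum_{i\in\mathcal I}\alpha_{i,t}u_i^{\mathrm T}\bar\varphi_t$. Averaging over $\mathcal I$ gives $\sum_t\beta_ta_t\varepsilon_t(\theta)\ge0$, and hence
$$F\triangleq\frac1n\sum_{t\notin\mathcal U}a_t\varepsilon_t(\theta)+\frac1n\sum_{t\in\mathcal U}|a_t\varepsilon_t(\theta)|\ge0 .$$

Now regard $\mathcal I$, $r$ and the unit vectors as fixed. We have $\frac1n\sum_t\mathbb Ea_t^2=\chi^2$ and $|\mathbb EN_t|\le\eta\,\mathbb E|N_t|$. By independence and the Cauchy–Schwarz inequality,
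$$\mathbb EF\le(1-\lambda)(\eta\mu-r)+\lambda\chi(\mu+r)=(1-\lambda)\big[(1+\chi)\eta\mu-(1-\chi\eta)r\big].$$

Consider $F/(\sigma+r)$ as a function of the unit vectors and of $r/(\sigma+r)\in[0,1]$. It is an average of independent terms. The size and the Lipschitz constant of the $t$-th term are at most a constant times $1+|N_t|/\sigma$.

Apply Chebyshev's inequality on a finite net of this compact parameter set, and Markov's inequality to the average Lipschitz constant. This gives $\sup|F-\mathbb EF|/(\sigma+r)\to0$ in probability, uniformly over the designs and noises considered. Every accepted $\theta$ therefore satisfies
$$(1-\chi\eta)r\le(1+\chi)\eta\mu+o_{\mathbb P}(1)(\sigma+r).$$
Since $\mu\le\sigma$, the claim follows. ∎

Compare Theorems 1 and 2 over a class of noises with prescribed $\mu$, with $\sigma\ge C\kappa\mu$, and with roughness $W^*$ allowed. No oracle method improves the asymptotic worst-case radius of Robust SPS by more than the factor
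$$\frac{1+\chi}{2(1-\chi\eta)}.\tag{7}$$
This factor tends to $1$ as $\eta\to0$ and $q\to\infty$.

## III. When the Oracle Helps

### A. The Origin of the Threshold

Let $W(f)<\infty$. We use the coarea formula [15, Theorem 3.40] on each half-line. For almost every $y>0$, the set $\{f>y\}$ is, up to a null set, a union of disjoint *level intervals* $(a,b)$ not containing zero, and
$$\int_0^\infty\sum_{(a,b)}(b-a)\,dy=1,\qquad\int_0^\infty\sum_{(a,b)}(|a|+|b|)\,dy=W(f).\tag{8}$$

*Lemma 1:* For all $x$ and $h$, we have $|x|f(x)\le W(f)$ and
$$\int|x|\,|f(x+h)-f(x)|\,dx\le(W(f)+1)|h|.\tag{9}$$

*Proof:* Since $f$ is integrable, $f(x)\le|df|((x,\infty))\le W(f)/x$ for $x>0$. The case $x<0$ is the same.

Consider a level interval $(a,b)$ of length $\ell$, and integrate $|x|$ over the symmetric difference of this interval and its shift by $-h$. If $\ell\ge|h|$, the result is at most $|h|(|a|+|b|)+h^2$. If $\ell<|h|$, it is at most $\ell(|a|+|b|)+\ell|h|$. Both bounds are at most $|h|(|a|+|b|+\ell)$. Sum over the intervals and use (8). ∎

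Define
$$B(x)\triangleq\sqrt{f(x)f(1-x)},\qquad\omega(f)\triangleq\int B(x)\,dx .$$
We call $\omega(f)$ the *overlap*. Suppose that $N$ has density $f$, and that $N$ and $N-1$ are compatible with the same $e$. Applying (2) to both gives $B(x)=B(-x)$. Since also $B(x)=B(1-x)$, the integrable function $B$ is periodic, and so it vanishes almost everywhere. The next lemma shows that this requires roughness at least $W^*$.

*Lemma 2 (Extremality of the Example):* Let $f$ be a probability density with $\omega(f)=0$. If $f(-x)\ge\rho f(x)$ and $f(2-x)\ge\rho f(x)$ almost everywhere, then $W(f)\ge W^*$.

*Proof:* We may assume that $W(f)<\infty$. Up to null sets, $\{f>0\}$ is invariant under the reflections about $0$ and $1$, so it is $2$-periodic. It is disjoint from its reflection about $\frac12$, and hence from its reflection about every point of $\mathbb Z+\frac12$. Each level interval therefore lies in a single bin $[j-\frac12,j+\frac12]$.

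A level interval of length $\ell\le1$ in bin $j$ satisfies $|a|+|b|\ge c_j\ell$. This is clear for $j=0$. For $j\neq0$ it follows from $|a|+|b|\ge2|j|-1+\ell$. Writing $\pi_j$ for the probability of bin $j$, we obtain from (8) that
$$W(f)\ge\sum_jc_j\pi_j .$$

The hypotheses give $\pi_{-j}\ge\rho\pi_j$ and $\pi_{2-j}\ge\rho\pi_j$. List the even integers as in (4), and the odd integers as $1,-1,3,-3,\dots$. Along either list, $c_j$ is nondecreasing, and each mass is at least $\rho$ times the preceding one. Thus the mass remaining after the first $i$ entries is at least $\rho^i$ times the total mass of the list.

By summation by parts, the $\pi$-average of $c_j$ over a list is at least its average under the weights $(1-\rho)\rho^i$. For the even list this average is $W^*$, by (5). For the odd list it is $2(1+\rho^2)/(1-\rho^2)=1/\eta+\eta\ge W^*$. ∎

### B. Separating Weights

To build small regions, we need a quantitative form of this argument that is stable under small changes of the parameter. Call a Borel function $w:\mathbb R\to[-1,1]$ *safe for $e$* if
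$$(1+e(x))w(x)+(1-e(x))w(-x)\le0\quad\text{for all }x\ne0 .$$
Then $\mathbb E[\,|V|w(V)\mid|V|\,]\le0$ for every $V$ compatible with $e$. For $\gamma>0$, define
$$A_\gamma(w,f)\triangleq\int|x|\Big(\inf_{|v|<\gamma}w(x+v)\Big)f(1+x)\,dx .$$
This quantity measures how well $w$ detects a shift of the noise by approximately $-1$. It is nonincreasing in $\gamma$.

*Lemma 3 (Separation):* Let $1\le W<W^*$. There is $\gamma\in(0,(1-\eta)/4]$, depending only on $\eta$ and $W$, with the following property. For every deviation function $e$, there is a $w$ that is safe for $e$ and satisfies $A_\gamma(w,f)\ge2\gamma$ for all $f\in\mathcal F(e,W)$.

*Proof:* In the first two steps, $w$ may depend on $f$. The third step removes this dependence.

*Step 1: overlap bounded away from zero.* Fix $\omega_0>0$ and suppose that $\omega(f)\ge\omega_0$. Put
$$z(x)=(z_1,z_2,z_3,z_4)\triangleq\big(f(x),f(-x),f(1+x),f(1-x)\big),\qquad s\triangleq z_1+z_2+z_3+z_4 .$$
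For a constant $\tau>0$ chosen below, define
$$D\triangleq\sqrt{z_1z_4+\tau^2s^2}+\sqrt{z_2z_3+\tau^2s^2},\qquad G(z)\triangleq\frac{\tau z_2}{D},\qquad w(x)\triangleq-\operatorname{sign}(x)\,G(z(x)),$$
with $G(0)=0$. Then $0\le G\le\frac12$ and $z_3G\le z_2/2$. Since $D$ is even in $x$, (2) shows that $w$ is safe for $e$.

Write $B_\pm\triangleq B(\pm x)$, so that $B_+^2=z_1z_4$ and $B_-^2=z_2z_3$. Then
$$\int|x|w(x)f(1+x)\,dx=\tau\int_0^\infty x\,\frac{B_+^2-B_-^2}{D}\,dx.\tag{10}$$
The symmetry of $B$ about $\frac12$ gives
$$\int_0^\infty x(B_+-B_-)\,dx=\int xB(x)\,dx=\frac{\omega(f)}2 .$$

We compare these two integrals. Let $b\triangleq|z_3-z_1|+|z_4-z_2|$ and $k_0\triangleq(1-\eta)/16$. By (9), $\int_0^\infty xb\,dx\le W+1$. We claim that, wherever $s>0$,
$$\left|\frac{B_+^2-B_-^2}{D}-(B_+-B_-)\right|\le2\tau\,\frac{s|B_+-B_-|}{D}\le\frac{2\tau b}{k_0^2}.$$
The first inequality follows from $0\le D-B_+-B_-\le2\tau s$. For the second, there are two cases.

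- If $b\ge k_0s$, use $|B_+-B_-|\le D$.
- If $b<k_0s$, then $z_1+z_2\ge(s-b)/2\ge s/4$. By (2), $z_1,z_2\ge2k_0s$, and so $z_3,z_4\ge k_0s$. Thus $B_\pm\ge k_0s$. Now use $|B_+^2-B_-^2|\le sb$ and $D\ge B_++B_-$.

Choose $\tau=k_0^2\omega_0/(8(W+1))$. Then (10) is at least $\tau\omega_0/4$.

It remains to bound the loss caused by the infimum in $A_\gamma$. Let $\zeta\triangleq\sqrt\gamma\le\frac14$. In this step, $C$ denotes constants that depend only on $\tau$ and $W$.

Within distance $\zeta$ of $0$ or $1$, Lemma 1 gives $f(1+x)\le2W$, so the loss there is at most $C\zeta$. Within distance $\zeta$ of $-1$, the infimum of $w$ is nonnegative. The loss per unit length there is at most $|x|z_3G\le|x|f(-x)/2\le W/2$, which again contributes at most $C\zeta$.

For all other $x$, the points $x$ and $x+v$ have the same sign. The function $G$ is homogeneous of degree zero and Lipschitz on the unit simplex, so
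$$s\,|G(z')-G(z)|\le C\|z'-z\|_1\qquad\text{for all }z,z'\in[0,\infty)^4 .$$
The loss at $x$ is therefore at most
$$C|x|\sum_{y\in\{x,\,-x,\,1+x,\,1-x\}}|df|\big([y-\gamma,y+\gamma]\big).$$
Here $|y|\ge\zeta$, so $|x|\le|y|+1\le4|y'|/\zeta$ for every $y'\in[y-\gamma,y+\gamma]$. By Fubini's theorem, these points contribute at most $C\gamma/\zeta=C\zeta$. Altogether,
$$A_\gamma(w,f)\ge\tau\omega_0/4-C\sqrt\gamma .\tag{11}$$

*Step 2: all densities.* We claim that there is $\gamma_1>0$ such that, for every $e$ and every $f\in\mathcal F(e,W)$, some safe $w$ has $A_{\gamma_1}(w,f)\ge\gamma_1$. Otherwise, choose a pair $(e_k,f_k)$ for which the value $1/k$ fails. By (11), $\omega(f_k)\to0$.

Since $f_k(1-x)\ge\rho f_k(x-1)$, we have
$$f_k(x)\le\rho^{-1/2}\sqrt{f_k(x)f_k(1-x)}+|f_k(x)-f_k(x-1)|.$$
By (9), the mass of $f_k$ outside $[-L,L]$ is at most $\rho^{-1/2}\omega(f_k)+(W+1)/L$. The sequence of laws is therefore tight.

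On compact subsets of $\mathbb R\setminus\{0\}$, the $f_k$ are uniformly bounded and have uniformly bounded variation. By Helly's selection theorem, along a subsequence, $f_k\to f$ almost everywhere. We may also assume that the laws converge weakly to a law with density part $f$ and possibly an atom at zero. Lower semicontinuity gives $W(f)\le W$, and Fatou's lemma gives $\omega(f)=0$. Also, $f(-x)\ge\rho f(x)$ almost everywhere.

Let $Q$ be the limit law shifted by $-1$. Suppose that $Q(-E)\ge\rho Q(E)$ for all Borel sets $E$. Taking $E=\{-1\}$ excludes the atom, so $f$ is a probability density. It also satisfies $f(2-x)\ge\rho f(x)$ almost everywhere. Lemma 2 then contradicts $W<W^*$.

Hence the inequality fails for some $E$, which we may take not to contain zero. Consequently, there is a continuous, compactly supported $g:\mathbb R\to[0,1]$ such that
$$w(x)\triangleq\rho g(x)-g(-x)\quad\text{satisfies}\quad\int|x|w(x)\,dQ>0 .$$
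This $w$ is safe for every deviation function, because $\rho(1\pm e)\le1\mp e$. By weak convergence and uniform continuity, $A_{1/k}(w,f_k)$ tends to $\int|x|w\,dQ>0$ along the subsequence. This contradicts the choice of $(e_k,f_k)$.

*Step 3: one weight for the whole class.* Let $\gamma\triangleq\min\{\gamma_1/2,(1-\eta)/4\}$ and fix $e$. We may assume that $\mathcal F(e,W)$ is nonempty. Let $\mathcal W$ be the set of safe functions that are constant on each cell $[j\gamma,(j+1)\gamma)$. It is a closed convex subset of $[-1,1]^{\mathbb Z}$, and hence compact.

Replace the weight from Step 2 by its infimum on each cell. This gives $\tilde w\in\mathcal W$ with
$$A_\gamma(\tilde w,f)\ge A_{2\gamma}(w,f)\ge\gamma_1\ge2\gamma .$$
The function $A_\gamma$ is affine in $f$. It is concave on $\mathcal W$, and continuous there by dominated convergence. Fan's minimax theorem [16] applies to a function that is concave and continuous on a compact convex set in one variable and convex in the other. It gives
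$$\max_{w\in\mathcal W}\inf_fA_\gamma(w,f)=\inf_f\max_{w\in\mathcal W}A_\gamma(w,f)\ge2\gamma .$$
∎

### C. An Exact Region of Radius $O(n^{-1/2})$

Fix $1\le W<W^*$, take $\gamma$ from Lemma 3, and assume A1. For each $t$ and each $h\ne0$ we use two weights, both safe for $e_t$:

- $w^{1}_{t,h}(x)\triangleq w(x/h)$, where $w$ is given by Lemma 3 for the deviation function $x\mapsto e_t(hx)$;
- $w^{2}_{t,h}(x)\triangleq-(\operatorname{sign}(hx)+\eta)/2$.

Let $\mathcal D_0$ be a $\gamma/(4\kappa)$-net, in the norm $\|\cdot\|_n$, of the shell $\{1\le\|\Delta\|_n<2\}$, with its points in that shell. Its size is at most some $M=M(d,\gamma,\kappa)$. Put $\mathcal D\triangleq\bigcup_{j\in\mathbb Z}2^j\mathcal D_0$. Summing a geometric series gives
$$\sum_{\Delta\in\mathcal D,\ \|\Delta\|_n\ge a}\|\Delta\|_n^{-2}\le\frac{3M}{a^2},\qquad a>0.\tag{12}$$
For $\Delta\in\mathcal D$, write $h_t=\varphi_t^{\mathrm T}\Delta$ and define
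$$J(\Delta)\triangleq\{t:|h_t|\ge\|\Delta\|_n/2\},\qquad H(\Delta)\triangleq\sum_{t\in J(\Delta)}|h_t| .$$
We have $\sum_{t\in J(\Delta)}h_t^2\ge\frac34n\|\Delta\|_n^2$ and $|h_t|\le\kappa\|\Delta\|_n$. Therefore
$$H(\Delta)\ge n\|\Delta\|_n/(2\kappa).\tag{13}$$

Choose $K$ so that $384\kappa^2M/(\gamma K)^2<1-p$. For $x\in\mathbb R^n$, define
$$T(x)\triangleq\sup_{\substack{\Delta\in\mathcal D,\ \|\Delta\|_n\ge K\|x\|/n\\ i\in\{1,2\}}}\ \frac1{H(\Delta)}\sum_{t\in J(\Delta)}|x_t|\,w^i_{t,h_t}(x_t).$$
Draw a single number $\xi$, uniformly from $[0,1]$ and independently of the data. The region $\widehat\Theta_W$ is defined by the following test of a parameter $\theta$.

> 1. Set $x=(\varepsilon_1(\theta),\dots,\varepsilon_n(\theta))$.
> 2. Let $\mathbb P^*$ be the law of a vector $x^*$ with $|x_t^*|=|x_t|$ and independent signs of mean $e_t(|x_t|)$.
> 3. Compute $\Pi(\theta)=\mathbb P^*\{T(x^*)>T(x)\}+\xi\,\mathbb P^*\{T(x^*)=T(x)\}$.
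> 4. Accept $\theta$ if and only if $\Pi(\theta)\ge1-p$.

The construction does not use $\sigma$.

*Theorem 3 (Exact Confidence and Parametric Radius):* Let $1\le W<W^*$ and assume A1. For every $n$ and all independent noises compatible with $e_1,\dots,e_n$,
$$\mathbb P\{\theta^*\in\widehat\Theta_W\}=p .$$
If A2 and A3 also hold and $n\ge16K^2$, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\widehat\Theta_W\subseteq\big\{\theta:\|\theta-\theta^*\|_n\le C\sigma/\sqrt n\big\}.$$
The constant $K$ depends only on $d,\kappa,\eta,W,p$, and $C$ depends only on these and on $\delta$.

*Proof:* At $\theta^*$, the law $\mathbb P^*$ is the conditional law of the noise vector given its magnitudes. Hence $\Pi(\theta^*)$ is uniform on $[0,1]$, which proves exactness.

We next show that
$$T(\varepsilon(\theta))\ge\gamma/2\quad\Longrightarrow\quad\theta\notin\widehat\Theta_W.\tag{14}$$
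Since $T(0)=0$, we may take $x\ne0$. Under $\mathbb P^*$, each sum in $T(x^*)$ has nonpositive mean and variance at most $\|x\|^2$. By Chebyshev's inequality and (13), it exceeds $\gamma H(\Delta)/4$ with probability at most $64\kappa^2\|x\|^2/(\gamma n\|\Delta\|_n)^2$. A union bound and (12) give
$$\mathbb P^*\{T(x^*)\ge\gamma/2\}\le384\kappa^2M/(\gamma K)^2<1-p ,$$
and (14) follows.

Put $\bar\sigma\triangleq\sigma\sqrt{2/\delta}$. With probability at least $1-\delta/2$, we have $\sum_tN_t^2\le n\bar\sigma^2$. We work on this event and take $C\ge4K\sqrt{2/\delta}$.

Let $r\triangleq\|\theta-\theta^*\|_n>C\sigma/\sqrt n$. There is $\Delta\in\mathcal D$ with
$$\|\Delta\|_n\ge r/2,\qquad\|\Delta-(\theta-\theta^*)\|_n\le\gamma\|\Delta\|_n/(4\kappa).$$
This $\Delta$ occurs in the supremum defining $T(\varepsilon(\theta))$, because
$$K\|\varepsilon(\theta)\|/n\le K(\bar\sigma+r)/\sqrt n\le r/2 .$$
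Write $h_t'=\varphi_t^{\mathrm T}(\theta-\theta^*)$, so that $\varepsilon_t(\theta)=N_t-h_t'$. For $t\in J(\Delta)$, A1 gives $|h_t'-h_t|\le\gamma|h_t|/2$.

*Case 1: $\|\Delta\|_n\ge4\kappa\bar\sigma/\gamma$.* The function $x\mapsto|x|w^2_{t,h_t}(x)$ is $1$-Lipschitz. At $-h_t'$ it equals $(1-\eta)|h_t'|/2\ge\gamma|h_t|$. By (13), the sum with $i=2$ is therefore at least
$$\gamma H(\Delta)-\sum_t|N_t|\ge\gamma H(\Delta)-n\bar\sigma\ge\gamma H(\Delta)/2 .$$

*Case 2: $\|\Delta\|_n<4\kappa\bar\sigma/\gamma$.* Each term of the sum with $i=1$ is at least
$$L_t\triangleq|N_t-h_t|\inf_{|v|<\gamma|h_t|}w^1_{t,h_t}(N_t-h_t+v)-\gamma|h_t| .$$
These variables are independent, and they depend on $\theta$ only through $\Delta$. The density of $N_t/h_t$ belongs to $\mathcal F(e_t(h_t\,\cdot),W)$, so Lemma 3 gives $\mathbb EL_t\ge\gamma|h_t|$. Their variances sum to at most
$$2n(\sigma^2+\|\Delta\|_n^2)\le C_1n\sigma^2,\qquad C_1\triangleq2+64\kappa^2/(\gamma^2\delta).$$
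Chebyshev's inequality and (13) yield
$$\mathbb P\Big\{\sum_{t\in J(\Delta)}L_t<\frac{\gamma H(\Delta)}2\Big\}\le\frac{16\kappa^2C_1\sigma^2}{\gamma^2n\|\Delta\|_n^2}.$$
Sum this bound over all $\Delta\in\mathcal D$ with $C\sigma/(2\sqrt n)\le\|\Delta\|_n<4\kappa\bar\sigma/\gamma$. By (12), the total is at most $192\kappa^2C_1M/(\gamma C)^2$, which is at most $\delta/2$ for $C$ large enough.

Thus, with probability at least $1-\delta$, we have $T(\varepsilon(\theta))\ge\gamma/2$ simultaneously for all $\theta$ with $r>C\sigma/\sqrt n$. By (14), all these parameters are rejected. ∎

Assumptions A2–A3 allow Gaussian noise, so the order $\sigma/\sqrt n$ cannot be improved in general.

### D. The Original Oracle-Based Algorithm

The algorithm of [1, Section II-A] is much simpler than the one above. If a residual $x=\varepsilon_t(\theta)$ has $e_t(x)>0$, its sign is changed with probability $e_t(x)/(1+e_t(x))$. Standard SPS is then applied to the modified residuals, giving sums $S_i'(\theta)$ and a region $\widehat\Theta_{\rm oracle}$.

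We show that this algorithm rejects each fixed wrong parameter at the parametric rate whenever $W<1/\eta-1$. This limit is less than $1.18$ below $W^*$. Unlike Theorem 3, the statement is pointwise in $\theta$.

*Theorem 4 (False Coverage):* Assume A1–A3 with $W<1/\eta-1$, and let $c\triangleq(1-\eta(W+1))/(1+\eta)$. For every $\theta$ with $r\triangleq\|\theta-\theta^*\|_n>0$,
$$\mathbb P\{\theta\in\widehat\Theta_{\rm oracle}\}\le\frac{8m\kappa^2}{c^2n}\Big(1+\frac{\sigma^2}{r^2}\Big).$$

*Proof:* Let $\psi_t(x)$ be the mean of the modified residual given that the residual is $x$. The probability of a sign change is at most $\lambda$, so $|\psi_t(x)-(1-\lambda)x|\le\lambda|x|$. The modified noise is symmetric [1, Lemma 1], so $\mathbb E\psi_t(N_t)=0$. By (9),
$$\big|\mathbb E\psi_t(N_t-h)+(1-\lambda)h\big|\le\lambda(W+1)|h| .$$
Hence $-h\,\mathbb E\psi_t(N_t-h)\ge ch^2$. Taking $h=\varphi_t^{\mathrm T}(\theta-\theta^*)$ and averaging over $t$ gives $\|\mathbb ES_0'(\theta)\|\ge cr$.

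The vectors $S_0'-\mathbb ES_0'$ and $S_1',\dots,S_{m-1}'$ each have mean squared norm at most $2\kappa^2(\sigma^2+r^2)/n$. If $\theta$ is accepted, then $\|S_0'\|\le\|S_i'\|$ for some $i\ge1$. In that case one of these $m$ vectors has norm at least $cr/2$. Markov's inequality and a union bound finish the proof. ∎

## IV. Numerical Illustration

Table I evaluates the formulas above for $q=10$. The experiments in [1] use this value together with $\eta=0.1$. The entries in the last row are rounded up.

| Deviation bound $\eta$ | 0.05 | 0.1 | 0.2 | 0.4 |
|---|---|---|---|---|
| Critical roughness $W^*$ | 20.05 | 10.08 | 5.13 | 2.67 |
| Roughness limit in Theorem 4 | 19 | 9 | 4 | 1.5 |
| Factor (7) | 1.09 | 1.15 | 1.30 | 1.77 |

TABLE I. Roughness thresholds, and an upper bound on the asymptotic worst-case gain over Robust SPS when $W\ge W^*$.

## V. Conclusions

For independent noise, fixed dimension and under A1–A3, knowledge of the asymmetric deviation functions permits uniformly shrinking confidence regions if and only if $W<W^*$. Below the threshold, exact confidence and the parametric rate can be achieved together. At and above it, every oracle method has worst-case radius at least $2\eta\mu$. When $\chi\eta<1$, Robust SPS asymptotically attains this radius up to the factor (7) without using the oracle.

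Two limitations remain. The weights in Theorem 3 are obtained by compactness, so we give neither numerical constants nor an efficient algorithm for that region. Also, for general regressors, the lower bound uses noise whose scale varies with time, as the model of [1] permits. Assuming identically distributed noise with varying regressors may lead to a different answer.
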